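# Sharp Chi-Square Mixture Bounds for the Scalar Schur Complement in a Real Wishart Matrix with Noncentrality of Any Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real Wishart matrix with rank-1 noncentrality, the scalar Schur complement is known to be a chi-square mixture with beta–Poisson weights. We show that, for a mean matrix of any rank, its distribution function is at most $\sqrt2$ times the one obtained by projecting the columns of the mean onto any line through the origin. No smaller constant holds for all degrees of freedom. If the line is orthogonal to the means of the eliminated columns, the constant is 1. Hence the central beta–Poisson mixture is the stochastically smallest law among all means whose Gram matrix has a given Schur complement.

*Keywords:* Concentration function; noncentral beta distribution; stochastic order.

## 1. Introduction

### 1.1. Motivating bounds beyond rank 1

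The scalar Schur complement in a Wishart matrix is the residual sum of squares in the regression of one Gaussian column on the others. Its complex analogue determines the signal-to-noise ratio of zero-forcing detection, so that its lower tail is an outage probability [9, 10].

Siriteanu, Kuriki, Richards and Takemura [8] proved that the real scalar Schur complement is always a mixture of central $\chi^2$ distributions. They identified the weights for a mean of rank 1. These are a central beta mixture of Poisson probabilities if only the retained column has nonzero mean, and a noncentral beta mixture otherwise. We ask how much these two formulas say about means of higher rank.

For arbitrary rank, the mixture representation shows that the scaled Schur complement dominates a central $\chi^2$ variable. Bounds of this kind, which ignore the mean, also underlie smoothed analysis [7]. Comparisons that use the mean are known for events that are convex and symmetric in each row [1], including events defined by Rician mutual information [3]. They are also known for monotone functions of the eigenvalues [6, 11]. Related work treats expectations of the inverse Wishart matrix [2] and of the least singular value [4]. However, the Schur complement is not a function of the eigenvalues, and its sublevel sets need not be convex in a row. To our knowledge, it has not previously been compared with the rank-1 laws.

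### 1.2. Contributions and organization

We consider a real $n\times p$ Gaussian matrix, $n\ge p\ge2$, with independent rows, a common positive definite row covariance, and arbitrary mean $\mathbf M=(\mathbf m_1\ \mathbf M_2)$. For a unit vector $\mathbf a$, the projected mean $\mathbf a\mathbf a'\mathbf M$ has rank at most 1, so [8] gives the corresponding law explicitly.

We prove that the distribution function under $\mathbf M$ is everywhere at most $C$ times the one under $\mathbf a\mathbf a'\mathbf M$. In the central beta case, $\mathbf M_2'\mathbf a=\mathbf 0$, we obtain $C=1$. This identifies the exact worst case for a given Schur complement of $\mathbf M'\mathbf M$. In the noncentral beta case we obtain $C=\sqrt2$. For every $p$, examples of rank 2 approach this constant as $n\to\infty$.

Section 2 recalls the mixture representations. Section 3 proves an inequality for random lines in the plane. Section 4 reduces the general problem to that inequality and constructs the extremal examples.

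### 1.3. Notation

- Vectors and matrices are boldface, a prime denotes transposition, and $\mathbf e_i$ is a coordinate vector. We write $\operatorname{dist}(\mathbf x,\mathbf Y)$ for the distance from $\mathbf x$ to the column span of $\mathbf Y$, and $x_+=\max(x,0)$.
- The variable $Z$ is standard normal, with density $\phi$. The noncentral chi-square distribution is $\chi^2_\nu(\delta)$, and $\chi_\nu$ is the square root of a central $\chi_\nu^2$ variable.
- Throughout, $q=p-1$ and $\nu=n-q$.

## 2. The scalar Schur complement and rank-1 projections of the mean

### 2.1. The conditional distribution

Let $\mathbf X=(\mathbf x_1\ \mathbf X_2)$ be the Gaussian matrix above. Partition its row covariance $\boldsymbol\Sigma$ accordingly, and put

$$w_{11\cdot2}=\operatorname{dist}(\mathbf x_1,\mathbf X_2)^2,\qquad \sigma_{11\cdot2}=\sigma_{11}-\boldsymbol\sigma_{21}'\boldsymbol\Sigma_{22}^{-1}\boldsymbol\sigma_{21},\qquad \rho=\frac{w_{11\cdot2}}{\sigma_{11\cdot2}}.$$

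Then $w_{11\cdot2}$ is the scalar Schur complement in $\mathbf X'\mathbf X$. Define

$$\mathbf m=\frac{\mathbf m_1-\mathbf M_2\boldsymbol\Sigma_{22}^{-1}\boldsymbol\sigma_{21}}{\sqrt{\sigma_{11\cdot2}}},\qquad \mathbf N=\mathbf M_2\boldsymbol\Sigma_{22}^{-1/2},\qquad \mathbf Y=\mathbf X_2\boldsymbol\Sigma_{22}^{-1/2}.$$

The map $\mathbf M\mapsto(\mathbf m\ \mathbf N)$ is right multiplication by an invertible matrix, and $\mathbf Y-\mathbf N$ has independent standard normal entries. By [8, Section 2],

$$\rho\mid\mathbf Y\sim\chi^2_\nu(\delta),\qquad \delta=\operatorname{dist}(\mathbf m,\mathbf Y)^2. \tag{1}$$

Thus $\rho$ is a mixture of the laws $\chi^2_{\nu+2k}$, with weights $\beta_k=\mathbb E[e^{-\delta/2}(\delta/2)^k/k!]$.

### 2.2. The rank-1 mixtures

Let $u_\tau=V_1/(V_1+V_2)$, where $V_1\sim\chi^2_\nu$ and $V_2\sim\chi^2_q(\tau)$ are independent. In particular, $u_0\sim Beta(\nu/2,q/2)$. Denote by $F_{\lambda,\tau}$ and $\beta_k(\lambda,\tau)$ the distribution function and the weights obtained from (1) when $\delta$ is replaced by $\lambda u_\tau$. Section 4 of [8] expresses these weights through ${}_1F_1$ for $\tau=0$, and through the confluent Appell function for $\tau>0$.

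For a unit vector $\mathbf a\in\mathbb R^n$, set

$$\lambda_{\mathbf a}=(\mathbf a'\mathbf m)^2,\qquad \tau_{\mathbf a}=\|\mathbf N'\mathbf a\|^2.$$

By [8, Section 4], $F_{\lambda_{\mathbf a},\tau_{\mathbf a}}$ is the distribution function of $\rho$ when the mean is $\mathbf a\mathbf a'\mathbf M$.

## 3. Comparison of distances to a random line in the plane

### 3.1. Integrals and maxima along rays

For integers $k\ge0$, define

$$G_k=\frac{\sqrt2\int_0^\infty r^k\phi(r)\,dr}{\sup_{r>0}r^ke^{-r^2/2}}.$$

Then $G_0=1/\sqrt2$, and $G_k=\Gamma(\frac{k+1}2)(2e/k)^{k/2}/\sqrt{2\pi}$ for $k\ge1$. The classical integral remainder in Stirling's formula for $\Gamma(x+\frac12)$ gives

$$\log G_k=-\int_0^\infty\Big(\frac1t-\frac1{2\sinh(t/2)}\Big)e^{-kt/2}\,\frac{dt}t.$$

The bracket lies between $0$ and $t/24$, so

$$e^{-1/(12k)}\le G_k\le1,\qquad k\ge1. \tag{2}$$

We will also use

$$\sqrt2\int_0^\infty r^ke^{-\alpha r}\phi(r)\,dr\le G_k\sup_{r>0}r^ke^{-\alpha r-r^2/2},\qquad k\ge1,\ \alpha\ge0. \tag{3}$$

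To verify this, note that the maximizer $r_*$ solves $r_*^2+\alpha r_*=k$, so $r_*\le\sqrt k$. The integral divided by the supremum equals $\mathbb E[\varpi(Z/r_*)]$, where $\varpi(v)=(1+v)_+^ke^{-kv}$. Since $\varpi$ is nondecreasing for $v<0$ and decreasing for $v>0$, this ratio is largest at $r_*=\sqrt k$, that is, at $\alpha=0$.

Next, parametrize the right half of the unit circle by $\boldsymbol\xi(x)=(\operatorname{sech}x,\tanh x)$. For a continuous log-concave function $L:\mathbb R^2\to[0,\infty)$, put

$$\widehat L(x)=\sup_{r>0}L(r\boldsymbol\xi(x))e^{-r^2/2},\qquad H_L(y)=\sup_{s,z}L(s\operatorname{sech}y,z)e^{-(s^2+z^2)/2}.$$

**Proposition 1.** *For every interval $J$ of length $2b$,*

$$\int_J\widehat L(x)\,dx\le2\int_0^bH_L(y)\,dy.$$

*Proof.* The addition formulas give

$$\sum_\pm\frac{\cosh(x\pm y)}{2\cosh x\cosh y}\,\boldsymbol\xi(x\pm y)=(\operatorname{sech}x\operatorname{sech}y,\ \tanh x),$$

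and the two coefficients sum to 1. Given $r_\pm>0$, choose weights $t_\pm>0$ with sum 1 such that $t_\pm r_\pm$ are proportional to $\cosh(x\pm y)$. With $r=t_+r_++t_-r_-$,

$$\sum_\pm t_\pm r_\pm\boldsymbol\xi(x\pm y)=r(\operatorname{sech}x\operatorname{sech}y,\ \tanh x).$$

Log-concavity of $L$ and convexity of $r^2$ yield

$$\min_\pm L(r_\pm\boldsymbol\xi(x\pm y))e^{-r_\pm^2/2}\le L(r\operatorname{sech}x\operatorname{sech}y,\ r\tanh x)e^{-r^2/2}\le H_L(y).$$

Hence $\min_\pm\widehat L(x\pm y)\le H_L(y)$.

Rescaling $s$ shows that $H_L$ is nonincreasing on $[0,\infty)$. Let $y_v$ be the length of $\{y\ge0:H_L(y)>v\}$. The last inequality shows that $\{\widehat L>v\}$ has diameter at most $2y_v$. Its intersection with $J$ therefore has measure at most $2\min(y_v,b)$. Integrating over $v>0$ gives the claim. ∎

### 3.2. Relationship between two maxima and an integral

Fix an integer $d\ge1$. For $\theta\ge0$, let

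$$A(\theta)=\sup_{s>0}s^d\sinh(\theta s)e^{-s^2/2},\qquad B(\theta)=\sup_{s>0}s^de^{-\theta s-s^2/2},$$

$$T(\theta)=\sqrt2\int_0^\infty s^d\cosh(\theta s)\phi(s)\,ds.$$

Note that $T(0)=G_dB(0)$.

**Proposition 2.** *For all $\theta\ge0$,*

$$A(\theta)+\frac{G_d}{\sqrt2}B(\theta)\le T(\theta).$$

*Proof.* In this proof primes denote derivatives. Put $k=\sqrt d$ and $\mathcal Lf=f''-\theta f'-(d+1)f$.

First, we apply $\mathcal L$ to the three functions. Integration by parts gives $\mathcal LT=0$. The maximizer for $B$ solves $s^2+\theta s=d$. Thus $B'=-sB$ and $s'=-s/(2s+\theta)$, whence

$$\frac{\mathcal LB}B=-1+\frac s{2s+\theta}\le-\frac12.$$

For $\theta>0$, the unique maximizer for $A$ solves $s^2=d+\kappa(\gamma)$, where $\gamma=\theta s$ and $\kappa(\gamma)=\gamma\coth\gamma$. Differentiation gives

$$A'=\frac{\kappa(\gamma)}\theta A,\qquad s'=\frac{s\kappa'(\gamma)}{2s-\theta\kappa'(\gamma)},\qquad A''=\big(s^2+s'\kappa'(\gamma)\big)A.$$

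Therefore

$$\frac{\mathcal LA}A=-1+\frac{\kappa'(\gamma)^2}{2-\gamma\kappa'(\gamma)/s^2}. \tag{4}$$

The derivative $\kappa'$ increases from 0 to 1, and $s^2\ge1+\gamma$. So $\mathcal LA\le0$ for all $\theta>0$.

If $\theta\le1/k$, then $\gamma^2=\theta^2(d+\kappa(\gamma))\le1+\gamma\coth\gamma$, which forces $\gamma<1.7$. In that range $\kappa'(\gamma)<\kappa'(1.7)<0.83$ and $\gamma/s^2<1.7/2.7<0.63$. The fraction in (4) is then below $0.47$, so $\mathcal LA\le-A/2$.

Second, we remove the first-order term. Set

$$\psi_1=\frac{e^{-\theta^2/4}\,T}{T(0)},\qquad \psi_2=\frac{e^{-\theta^2/4}(A+G_dB/\sqrt2)}{T(0)},\qquad \psi=\psi_1-\psi_2.$$

With $Q=d+\frac12+\frac{\theta^2}4$, we have $\psi_1''=Q\psi_1$, $\psi_1(0)=1$ and $\psi_1'(0)=0$. Hence $\psi_1\ge\cosh k\theta$. The bounds above become

$$\psi''\ge Q\psi\quad(\theta>0),\qquad \psi''\ge(Q-\tfrac12)\psi+\tfrac12\psi_1\quad(0<\theta\le1/k). \tag{5}$$

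Since $A(0)=0$, $A'(0+)=((d+1)/e)^{(d+1)/2}$ and $B'(0)=-kB(0)$,

$$\psi(0)=1-\frac1{\sqrt2},\qquad \psi'(0+)+k\psi(0)=k-\frac{A'(0+)}{T(0)}\ge-\frac1{3k}. \tag{6}$$

For $d=1$, the inequality in (6) reads $2\sqrt\pi/e\le4/3$, which is true. For $d\ge2$, it follows from (2) and an alternating series bound:

$$\begin{aligned}\log\frac{A'(0+)}{kT(0)}&\le\frac{d+1}2\log\Big(1+\frac1d\Big)-\frac12+\frac1{12d}\\&\le\frac1{3d}-\frac1{12d^2}+\frac1{24d^3}\le\frac1{3d}-\frac1{18d^2}\le\log\Big(1+\frac1{3d}\Big).\end{aligned}$$

Finally, suppose that $\psi$ has a first zero $\theta_0$, and put $\zeta=e^{-k\theta}(\psi'+k\psi)$. By (5), $\zeta'=e^{-k\theta}(\psi''-d\psi)\ge0$ on $(0,\theta_0]$. For $t=k\theta\le\min(1,k\theta_0)$, (5) gives the stronger bound $\zeta'\ge(1+e^{-2t})/4$. By (6), in this range,

$$k\zeta\ge-\frac13+\frac t4+\frac{1-e^{-2t}}8. \tag{7}$$

Integrating $(e^{k\theta}\psi)'=e^{2k\theta}\zeta$ yields

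$$e^t\psi\ge1-\frac1{\sqrt2}-\frac{(e^{2t}-1)(4/3-t)}{8d}.$$

For $0\le t\le1$, the numerator is at most $e^{5/3}/2-1/3<2.32$, whereas $8(1-1/\sqrt2)>2.34$. Hence $\theta_0>1/k$.

The right side of (7) is positive at $t=1$. Thus $\zeta>0$ on $[1/k,\theta_0]$, so $e^{k\theta}\psi$ increases there from a positive value. This contradicts $\psi(\theta_0)=0$. ∎

### 3.3. The planar comparison

Let $S$ be independent of $Z$, with density on $\mathbb R$ proportional to

$$|s|^{d-1}e^{\theta s-s^2/2}, \tag{8}$$

where $d\ge1$ is an integer and $\theta\in\mathbb R$. The squared distance from $(1,c)$ to the line spanned by $(S,Z+\mu)$ is

$$D_{c,\mu}=\frac{(Z+\mu-cS)^2}{S^2+(Z+\mu)^2}.$$

**Proposition 3.** *For all real $c,\mu,t$,*

$$\Pr(D_{c,\mu}\le t)\le\sqrt2\,\Pr(D_{0,0}\le t).$$

*If $\theta=0$, the factor $\sqrt2$ can be replaced by 1.*

*Proof.* Changing the signs of $S$ and $c$ if needed, assume $\theta\ge0$. Only $0<t<1$ requires proof, so write $t=\tanh^2b$ with $b>0$.

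First, put $U_\mu=\operatorname{arsinh}((Z+\mu)/S)$. A transformation of this type classically stabilizes the variance of the noncentral $t$ distribution [5]. Since $D_{c,\mu}=(\sinh U_\mu-c)^2/\cosh^2U_\mu$,

$$D_{c,\mu}\le t\iff\sinh(U_\mu-b)\le c\cosh b\le\sinh(U_\mu+b).$$

Thus the event is $\{U_\mu\in J\}$ for an interval $J$ of length $2b$, and $J=[-b,b]$ when $c=0$.

The substitution $(s,z)=r\boldsymbol\xi(x)$, $r\in\mathbb R$, has absolute Jacobian $|s|$. Up to a factor independent of $\mu$, the density of $U_\mu$ is therefore

$$f_\mu(x)=2e^{-\mu^2/2}\int_0^\infty s^d\cosh(\theta s+\mu z)\phi(r)\,dr,\qquad(s,z)=r\boldsymbol\xi(x).$$

Writing $\epsilon=\operatorname{sech}y$ from now on, we have

$$f_0(\pm y)=\sqrt2\,\epsilon^dT(\theta\epsilon). \tag{9}$$

Split $f_\mu=f_\mu^{(1)}+f_\mu^{(2)}$ according to the identity

$$\cosh(\theta s+\mu z)=\sinh(\theta s)e^{\mu z}+e^{-\theta s}\cosh(\mu z).$$

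Second, consider $f_\mu^{(1)}$, which vanishes if $\theta=0$. For $\theta>0$, the function $L(s,z)=2s_+^d\sinh(\theta s)e^{\mu z-\mu^2/2}$ is log-concave. If $r_*$ attains $\widehat L(x)$, then

$$L(r\boldsymbol\xi(x))e^{-r^2/2}\le\widehat L(x)e^{-(r-r_*)^2/2},$$

so $f_\mu^{(1)}\le\widehat L$. Also $H_L(y)=2\epsilon^dA(\theta\epsilon)$. Proposition 1 gives

$$\int_Jf_\mu^{(1)}\le2\int_0^b2\epsilon^dA(\theta\epsilon)\,dy. \tag{10}$$

Third, we show that

$$\int_Jf_\mu^{(2)}\le2\int_0^b\sqrt2\,G_d\,\epsilon^dB(\theta\epsilon)\,dy. \tag{11}$$

Expanding $\cosh(\mu z)$ shows that $f_\mu^{(2)}$ is a Poisson$(\mu^2/2)$ mixture of the even functions

$$h_l(x)=\frac2{\mathbb E[Z^{2l}]}\int_0^\infty s^de^{-\theta s}z^{2l}\phi(r)\,dr,\qquad l=0,1,\dots.$$

Let $L_0=s_+^de^{-\theta s}$, and $L_l=L_0z_+^{2l}$ for $l\ge1$. These functions are log-concave. By (3) and the definition of $G_{2l}$,

$$h_l(x)\le\frac{\sqrt2\,G_{d+2l}}{\mathbb E[Z^{2l}]}\widehat L_l(x),\qquad H_{L_l}(y)=\frac{\mathbb E[Z^{2l}]}{\sqrt2\,G_{2l}}\epsilon^dB(\theta\epsilon).$$

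The inequality holds for all $x$ if $l=0$, and for $x>0$ otherwise. Moreover, $G_{d+2l}/G_{2l}\le\sqrt2\,G_d$. This is an equality for $l=0$, while for $l\ge1$ it follows from (2) and $e^{-1/8}>1/\sqrt2$.

Proposition 1 now bounds $\int_Jh_0$ by the right side of (11) for every $J$. Using evenness, it gives the same bound for each $\int_Jh_l$ when $0\notin J$. This proves (11) when $0\notin J$.

If instead $J=[-b_1,b_2]$ with $b_1,b_2\ge0$, evenness gives

$$\int_Jf_\mu^{(2)}=\frac12\sum_{i=1}^2\int_{\mathbb R}|s|^{d-1}e^{-\theta|s|-s^2/2}\Pr\big(|Z+\mu|\le|s|\sinh b_i\big)\,ds.$$

This is largest at $\mu=0$, where it equals $\int_Jh_0$. Hence (11) holds for every $J$.

Finally, adding (10) and (11) and applying Proposition 2 and (9),

$$\int_Jf_\mu\le2\int_0^b2\epsilon^dT(\theta\epsilon)\,dy=\sqrt2\int_{-b}^bf_0.$$

If $\theta=0$, then $f_\mu=f_\mu^{(2)}$, and the right side of (11) equals $\int_{-b}^bf_0$ because $G_dB(0)=T(0)$. ∎

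## 4. Bounds for the Schur complement with a mean of arbitrary rank

### 4.1. General comparison with the rank-1 mixtures

**Proposition 4.** *Let $n\ge p\ge2$, let $\mathbf M$ be arbitrary, and let $\mathbf a$ be a unit vector. Put $C=1$ if $\mathbf M_2'\mathbf a=\mathbf 0$, and $C=\sqrt2$ otherwise. Then, for all $t$,*

$$\Pr(\delta\le t)\le C\Pr(\lambda_{\mathbf a}u_{\tau_{\mathbf a}}\le t). \tag{12}$$

*Consequently, for all $w>0$ and all integers $K\ge0$,*

$$\Pr(\rho\le w)\le C\,F_{\lambda_{\mathbf a},\tau_{\mathbf a}}(w),\qquad \sum_{k=0}^K\beta_k\le C\sum_{k=0}^K\beta_k(\lambda_{\mathbf a},\tau_{\mathbf a}). \tag{13}$$

*Proof.* Inequality (12) is trivial if $\lambda_{\mathbf a}=0$. Otherwise, rescale $\mathbf m$ so that $\mathbf a'\mathbf m=1$. As in the proof of [8, Proposition 2], rotate $\mathbf a$ to $\mathbf e_1$ and separate the first row:

$$\mathbf m=\begin{pmatrix}1\\\mathbf m_0\end{pmatrix},\qquad \mathbf Y=\begin{pmatrix}\mathbf g'\\\mathbf Y_0\end{pmatrix}.$$

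Here $\mathbf g\sim\mathcal N_q(\mathbf b,\mathbf I_q)$ is independent of $\mathbf Y_0$, and $\|\mathbf b\|^2=\tau_{\mathbf a}$.

First, we reduce to one column. Write $\mathbf g=S_0\mathbf h$, where $S_0\in\mathbb R$ and $\mathbf h$ is a unit vector with positive first coordinate. Given $\mathbf h$, the density of $S_0$ is proportional to $|s|^{q-1}e^{s\mathbf h'\mathbf b-s^2/2}$. Complete $\mathbf h$ measurably to an orthogonal matrix $(\mathbf h\ \mathbf H)$. Then

$$\mathbf Y(\mathbf h\ \mathbf H)=\begin{pmatrix}S_0&\mathbf 0'\\\mathbf Y_0\mathbf h&\mathbf Y_0\mathbf H\end{pmatrix},$$

and the three random blocks are independent given $\mathbf h$.

Condition on $\mathbf h$ and $\mathbf Y_0\mathbf H$. Almost surely, the orthogonal complement of the columns of $\mathbf Y_0\mathbf H$ in $\mathbb R^{n-1}$ has dimension $\nu$. Let the columns of $\mathbf R$ be an orthonormal basis of it, chosen so that $\mathbf R'\mathbf m_0=c_0\mathbf e_1$ for some $c_0$. The vector $\mathbf z=\mathbf R'\mathbf Y_0\mathbf h$ is conditionally Gaussian with identity covariance and independent of $S_0$. Projecting out the last $q-1$ columns gives

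$$\delta=1+c_0^2-\frac{(S_0+c_0z_1)^2}{S_0^2+\|\mathbf z\|^2}. \tag{14}$$

Second, we reduce to two rows. Expression (14) is nondecreasing in $z_2^2+\dots+z_\nu^2$, which is stochastically smallest when these coordinates have mean zero. Let $\mu$ be the conditional mean of $z_1$, and let $(Z,\mathbf z_\perp)$ be a standard normal vector in $\mathbb R^\nu$, independent of everything else. Let $\delta^*$ denote (14) with $\mathbf z$ replaced by $(Z+\mu,\mathbf z_\perp)$. Then $\Pr(\delta\le t)\le\Pr(\delta^*\le t)$.

Put

$$\boldsymbol\eta=\mathbf z_\perp/S_0,\qquad k=(1+\|\boldsymbol\eta\|^2)^{1/2},\qquad S=kS_0,$$

with $k=1$ if $\nu=1$. The substitution $\mathbf z_\perp=S_0\boldsymbol\eta$ has Jacobian $|S_0|^{\nu-1}$. Conditionally also on $\boldsymbol\eta$, the variable $S$ therefore has density (8), with $d=n-1$ and $\theta=\mathbf h'\mathbf b/k$. Since $S^2=S_0^2+\|\mathbf z_\perp\|^2$,

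$$\delta^*=1-k^{-2}+k^{-2}D_{kc_0,\mu}.$$

If $\mathbf M_2'\mathbf a=\mathbf 0$, then $\mathbf b=\mathbf 0$ and $\theta=0$. Applying Proposition 3 conditionally and averaging thus gives

$$\Pr(\delta^*\le t)\le C\Pr\big(1-k^{-2}+k^{-2}D_{0,0}\le t\big).$$

Finally,

$$1-k^{-2}+k^{-2}D_{0,0}=\frac{Z^2+\|\mathbf z_\perp\|^2}{Z^2+\|\mathbf z_\perp\|^2+\|\mathbf g\|^2}$$

has the law of $u_{\tau_{\mathbf a}}$. This proves (12).

Integration over level sets now gives $\mathbb E[\varphi(\delta)]\le C\,\mathbb E[\varphi(\lambda_{\mathbf a}u_{\tau_{\mathbf a}})]$ for every nonnegative nonincreasing $\varphi$. The choices $\varphi(x)=\Pr(\chi^2_\nu(x)\le w)$ and $\varphi(x)=\Pr(\mathrm{Poisson}(x/2)\le K)$ yield (13). ∎

**Remark 1.** The constant is also 1 when $\mathbf a$ is parallel to $\mathbf m$. In that case $c_0=0$, and (14) is increasing in $\|\mathbf z\|^2$.

### 4.2. Case with $\mathbf M_2'\mathbf a=\mathbf 0$: the exact worst case

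Let

$$\Delta=\operatorname{dist}(\mathbf m_1,\mathbf M_2)^2,\qquad \omega=\Delta/\sigma_{11\cdot2}=\operatorname{dist}(\mathbf m,\mathbf N)^2.$$

Thus $\Delta$ is the generalized scalar Schur complement in $\mathbf M'\mathbf M$.

**Proposition 5.** *For every $\mathbf M$ and every $w>0$,*

$$\Pr(\rho\le w)\le F_{\omega,0}(w), \tag{15}$$

*with equality if and only if $\mathbf M_2=\mathbf 0$ or $\mathbf m=\mathbf 0$. If $p\ge3$, then, for every $\boldsymbol\Sigma$,*

$$\Pr(w_{11\cdot2}\le t)\le\Pr(\Delta u_0\le t),\qquad t>0. \tag{16}$$

*The right side of (16) is the supremum of the left side over all $(\mathbf M,\boldsymbol\Sigma)$ with the given $\Delta$.*

*Proof.* If $\omega>0$, let $\mathbf a$ be the normalized component of $\mathbf m$ orthogonal to the columns of $\mathbf N$. Then $\lambda_{\mathbf a}=\omega$ and $\tau_{\mathbf a}=0$, so $\delta$ stochastically dominates $\omega u_0$ by (12). This domination is trivial if $\omega=0$. Hence (15) holds, and the two stated cases give equality by Section 2.

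Now suppose $\mathbf m\ne\mathbf 0$ and $\mathbf N\ne\mathbf 0$. Since $\Pr(\chi^2_\nu(x)\le w)$ strictly decreases in $x$, strict inequality follows once we show that $\delta$ and $\omega u_0$ have different laws.

If $\|\mathbf m\|^2>\omega$, then $\delta>\omega$ near any full-rank $\mathbf Y$ whose columns are orthogonal to $\mathbf m$. Thus $\Pr(\delta>\omega)>0$, whereas $\omega u_0\le\omega$.

If $\|\mathbf m\|^2=\omega$, then (14) gives $\delta/\omega=\|\mathbf z\|^2/(S_0^2+\|\mathbf z\|^2)$. Almost surely, $\mathbb E[\mathbf Y_0]\mathbf h$ is nonzero and lies outside the span of $\mathbf Y_0\mathbf H$. So $\mathbf z$ has nonzero conditional mean, and $\mathbb E[\delta]>\omega\,\mathbb E[u_0]$.

For (16), we may assume $\omega>0$. Let $\mathbf v\in\mathbb R^\nu$ have density proportional to $(1-\|\mathbf v\|^2/\omega)^{q/2-1}$ on $\|\mathbf v\|^2<\omega$. Then $\|\mathbf v\|^2$ has the law of $\omega u_0$. Also, $F_{\omega,0}$ is the distribution function of $\|\mathbf v+\mathbf x\|^2$, where $\mathbf x$ is an independent standard normal vector.

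For $q\ge2$, the law of $\mathbf v$ is a mixture of uniform laws on centered balls. A translation therefore cannot increase the mass it gives to a centered ball. Hence $F_{\omega,0}(w)\le\Pr(\omega u_0\le w)$, which proves (16). Taking $\mathbf M_2=\mathbf 0$ and $\sigma_{11\cdot2}\to0$ approaches equality. ∎

**Remark 2.** As $w\to0$, the ratio of the bound (15) to the central $\chi^2_\nu$ bound tends to $\mathbb E[e^{-\omega u_0/2}]={}_1F_1(\nu/2;n/2;-\omega/2)$. For fixed dimensions, this factor has order $\omega^{-\nu/2}$ as $\omega\to\infty$.

### 4.3. Case with $\mathbf M_2'\mathbf a\ne\mathbf 0$: optimality of $\sqrt2$

The last result shows that the noncentral beta mixture admits no better bound that is uniform in $n$. We do not determine the best constant for a fixed $n$.

**Proposition 6.** *Fix $p\ge2$, a positive definite $\boldsymbol\Sigma$, and $C<\sqrt2$. There exist $n$, a mean $\mathbf M$ of rank 2, a unit vector $\mathbf a$, and $w>0$ such that*

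$$\Pr(\rho\le w)>C\,F_{\lambda_{\mathbf a},\tau_{\mathbf a}}(w). \tag{17}$$

*If $p=2$, the value of $\tau_{\mathbf a}$ can be any prescribed positive number.*

*Proof.* Given $n$ and $\theta>0$, let $s>\theta$ solve $s(s-\theta)=\nu$. Put $\alpha=\nu/s^2\in(0,1)$, so that $(s-\theta)^2=\alpha\nu$. For $c,K>0$, take

$$\mathbf a=\mathbf e_1,\qquad \mathbf m=K(\mathbf e_1+c\mathbf e_2),\qquad \mathbf N=(\theta\mathbf e_1+cs\mathbf e_2\quad\mathbf 0\ \cdots\ \mathbf 0).$$

The corresponding mean has rank 2, with $\lambda_{\mathbf a}=K^2$ and $\tau_{\mathbf a}=\theta^2$. Suppose that (17) fails for all $c,K,w$. We derive a lower bound on $C$.

First, put $w=K^2t$ and let $K\to\infty$. By (1),

$$\Pr(\delta_c<t)\le C\Pr(u_{\theta^2}\le t),\qquad \delta_c=\operatorname{dist}(\mathbf e_1+c\mathbf e_2,\mathbf Y)^2. \tag{18}$$

Write $\mathbf Y=(\theta\mathbf e_1+cs\mathbf e_2+\mathbf y\quad\mathbf Y_2)$, where $\mathbf y$ and $\mathbf Y_2$ have independent standard normal entries. Subtracting a multiple of the first column gives

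$$s^2\delta_c=\operatorname{dist}((s-\theta)\mathbf e_1-\mathbf y,\mathbf Y)^2.$$

As $c\to\infty$, the span of $\mathbf Y$ tends almost surely to that of $(\mathbf e_2\ \mathbf Y_2)$. The orthogonal complement of the latter is a uniformly distributed $\nu$-dimensional subspace of $\mathbf e_2^\perp$. Hence $\delta_c\to\delta_\infty$, where

$$s^2\delta_\infty\mid v\sim\chi^2_\nu(\alpha\nu v),\qquad v\sim Beta(\nu/2,(q-1)/2),$$

with $v=1$ if $q=1$. By Fatou's lemma, (18) also holds for $\delta_\infty$.

Second, let $t\to0$. With $c_\nu^{-1}=2^{\nu/2}\Gamma(\nu/2+1)$, the ratio $\Pr(\chi^2_\nu(x)\le t)/(c_\nu t^{\nu/2})$ is at most 1 and tends to $e^{-x/2}$. Let $\mathbf x\sim\mathcal N_q(\mathbf 0,\mathbf I_q)$. Dominated convergence gives

$$C\ge\frac{s^\nu\,\mathbb E[e^{-\alpha\nu v/2}]}{\mathbb E[\|\theta\mathbf e_1+\mathbf x\|^\nu]}=\frac{\mathbb E[e^{\alpha\nu(1-v)/2}]}{\mathbb E[\|\mathbf e_1+\mathbf x/s\|^\nu e^{-\nu x_1/s}]}. \tag{19}$$

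The equality follows by translating the Gaussian integral by $(s-\theta)\mathbf e_1$.

Third, fix $\alpha\in(0,1)$ and let $n\to\infty$, with $s=\sqrt{\nu/\alpha}$ and $\theta=(1-\alpha)s$. Since $\nu(1-v)$ converges in law to $\chi^2_{q-1}$, the last numerator in (19) has lower limit at least $(1-\alpha)^{-(q-1)/2}$.

The integrand in the last denominator is

$$\exp\Big\{\frac\nu2\log\Big(1+\frac{2x_1}s+\frac{\|\mathbf x\|^2}{s^2}\Big)-\frac{\nu x_1}s\Big\}.$$

It is bounded by the integrable function $e^{\alpha\|\mathbf x\|^2/2}$ and converges to $e^{\alpha\|\mathbf x\|^2/2-\alpha x_1^2}$. The denominator therefore tends to $(1+\alpha)^{-1/2}(1-\alpha)^{-(q-1)/2}$.

The ratio in (19) thus has lower limit at least $\sqrt{1+\alpha}$. For $\alpha$ near 1 and large $n$, the ratio exceeds $C$. This contradiction proves (17).

Finally, let $p=2$ and keep $\theta>0$ fixed, so that $\alpha\to1$ as $n\to\infty$. The last numerator in (19) equals 1. On $x_1>-s$, the integrand in the denominator is at most 1 and converges to $e^{-x_1^2/2}$, so this part of the expectation tends to $1/\sqrt2$. The ratio of the remaining part to this one is

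$$\frac{\int_0^\infty r^\nu e^{-\theta r}\phi(r)\,dr}{\int_0^\infty r^\nu e^{\theta r}\phi(r)\,dr}\le\mathbb E[e^{-\theta\chi_{\nu+1}}]\longrightarrow0.$$

Hence the ratio in (19) tends to $\sqrt2$, and (17) holds with $\tau_{\mathbf a}=\theta^2$. ∎
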